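# A Short Proof of the Error Bound for Binary-Tree Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary-tree Gaussian processes (BTGPs) turn noisy samples of an unknown system into a piecewise-constant model suited to formal verification. The guarantees of Schön, Naseer, Wooding and Soudjani (2024) for this model rest on a bound for the learning error that holds on all cells at once. We give a short, self-contained proof of that bound from the Cauchy–Schwarz inequality, two changes of variables in a Gaussian integral, and the inequality $\theta\le\sinh\theta$. The printed statement needs two corrections, a missing noise factor and a supremum that should be an infimum, and we show that it is false without either one. We prove the corrected statement with all other constants unchanged and with the claimed confidence $1-\delta$, where the original argument gives $1-2\delta$.

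## 1. Introduction

A safety certificate computed from a learned model is only as reliable as the bound on that model's error. *Gaussian process* (GP) regression is attractive for this purpose because such bounds can be evaluated from the data. With the *binary-tree* (BT) *kernel* of Cohen et al. (2022), the learned model is also constant on each cell of a finite partition. Schön et al. (2024) use this to build an *interval Markov chain* (IMC) directly from the regression.

Their central result, Theorem 2, bounds the error on every cell even when the true dynamics lie outside the function space of the BT kernel. Its proof separates a bias term from a noise term. The bias term is elementary. For the noise term, the proof imports three arguments:

- a bound of Fiedler et al. (2021);
- an operator computation in feature space by Chowdhury and Gopalan (2017);
- the inequality of Hsu et al. (2012) for quadratic forms in sub-Gaussian vectors.

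These give two estimates, each valid with probability $1-\delta$. The theorem takes their minimum cell by cell, which this reasoning justifies only with probability $1-2\delta$.

We keep the elementary bias estimate and replace the rest. Our contributions are as follows.

- We remove the feature-space computation. The regression weights are posterior covariances up to a constant, so the required estimate is the Cauchy–Schwarz inequality for a covariance.
- We replace the imported concentration results by one direct Gaussian calculation. It gives failure probability $\delta/2$, which justifies the minimum.
- We identify two errors in the printed bound and give a counterexample for each.

**Related work:** We know of no proof of this bound besides the original. The two deterministic noise inequalities used below are those of Fiedler et al. (2021, Proposition 2) and Chowdhury and Gopalan (2017, proof of Theorem 2); our change is to the derivation of the second. Teutsch et al. (2026) obtain different uniform bounds by a covering argument, for a correctly specified Hölder-continuous kernel.

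With $\delta$ in place of $\delta/2$, our tail estimate is due to Laurent and Massart (2000). Its first step is a rearrangement of their exponential-moment argument, written as a classical exponential change of measure. Its second step shows that a positive Gaussian quadratic form exceeds its mean with probability at most $1/2$. This fact is known: Kwapień (1994) proved it for all convex functions using Ehrhard's inequality, and Székely and Bakirov (2003) treat quadratic forms in detail. We prove the case we need by a reflection. Huber (2018) halves Chernoff bounds by a different, smoothing argument. We have not seen the reflection proof or the halved Laurent–Massart bound in print, though either may be known.

Sec. 2 fixes the setting and Sec. 3 states the error bound. Sec. 4 gives its consequence for verification, and Sec. 5 contains the counterexamples. The proofs are in the appendix; Appendices A and B together form the complete proof of the bound.

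## 2. Preliminaries and Problem Statement

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $I_N$ for the identity matrix, and $\mathbf 1(\cdot)$ for an indicator. The set of binary strings of length $q$ is $\mathbb B^q$.

**Probability theory:** The Gaussian measure with mean $m$ and covariance $A$ is $\mathcal N(\cdot\mid m,A)$. Fix $\delta\in(0,1)$ and put $t:=\log(1/\delta)$. For a symmetric positive semidefinite matrix $A$, define
$$
\beta(A):=\Big(\operatorname{tr}A+2\sqrt{t\operatorname{tr}(A^2)}+2t\|A\|\Big)^{1/2}.
$$
In particular, $\beta(I_N)^2=N+2\sqrt{Nt}+2t$.

**RKHS theory:** A *kernel* on $\mathbb X$ is a symmetric function whose Gram matrices are positive semidefinite. The *reproducing kernel Hilbert space* (RKHS) $\mathcal H_k$ of a kernel $k$ contains the functions $k_x:=k(\cdot,x)$, and $g(x)=\langle g,k_x\rangle_{\mathcal H_k}$ for all $g\in\mathcal H_k$.

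**Dynamical systems:** On $\mathbb X\subset\mathbb R^n$, consider
$$
x^+=f(x)+v,\qquad v\sim\mathcal N(\cdot\mid 0,\sigma_v^2I_n), \tag{1}
$$
with independent noise at each step. The level $\sigma_v>0$ is known and $f=(f_1,\dots,f_n)$ is not.

**Problem statement:** We observe $y_i=f(x_i)+v_i$ for $i=1,\dots,N$, with independent $v_i$ distributed as in (1). As in the original proof, the inputs $x_i$ are fixed. Random inputs independent of the noise are covered by conditioning.

**Problem 1.** Bound the error of the BTGP estimate of $f_d$ on all cells simultaneously, with confidence $1-\delta$.

**Assumption 1.** For a known kernel $k$ and known constants $B,c\ge0$, we have $f_d\in\mathcal H_k$, $\|f_d\|_{\mathcal H_k}\le B$, and $k(x,x)\le c^2$ on $\mathbb X$.

Here $k$, $B$ and $c$ may depend on $d$. Schön et al. also assume that $k$ is translation-invariant, which we do not need. We write $K_N:=[k(x_i,x_j)]_{i,j=1}^N$ and $k_N(x):=[k(x_i,x)]_{i=1}^N$.

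## 3. System Identification Using Binary-Tree Gaussian Processes

We first recall GP regression, then specialize it to the BT kernel and state the bound.

### 3.1 Gaussian Process Regression

Let $\hat k$ be the kernel used for estimation, with $\hat K_N$ and $\hat k_N(x)$ defined as for $k$. Set
$$
\hat C_N:=\hat K_N+\sigma_v^2I_N,\qquad a(x):=\hat C_N^{-1}\hat k_N(x),\qquad \Sigma:=\hat C_N^{-1}\hat K_N=\hat K_N\hat C_N^{-1}.
$$
The matrix $\Sigma$ is symmetric and positive semidefinite.

**Definition 1 (Posterior GP).** With $Y_d:=[y_{i,d}]_{i=1}^N$, the posterior mean, covariance and variance are
$$
\hat\mu_d(x):=a(x)^\top Y_d,\qquad \kappa(x',x):=\hat k(x',x)-\hat k_N(x')^\top a(x),\qquad \hat\sigma^2(x):=\kappa(x,x).
$$

The function $\kappa$ is a kernel. Indeed, take the Gram matrix of $\hat k$ on the inputs followed by any finite list of points, and add $\sigma_v^2I_N$ to the input block. The result is positive semidefinite, and the Schur complement of that block is the Gram matrix of $\kappa$ on the list.

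### 3.2 Binary-Tree Gaussian Processes

Let $\Psi_q:\mathbb X\to\mathbb B^q$ have nonempty cells $\Xi(s):=\Psi_q^{-1}(s)$, and let $\Psi_i(x)$ be the first $i$ bits of $\Psi_q(x)$.

**Definition 2 (BT kernel).** The BT kernel of precision $q$ is
$$
\hat k_q(x,x'):=\sum_{i=1}^q w_i\,\mathbf 1\big(\Psi_i(x)=\Psi_i(x')\big),
$$
where the weights sum to one and make $\hat k_q$ positive semidefinite, as nonnegative weights do.

From now on $\hat k=\hat k_q$. The functions $a$, $\hat\mu_d$ and $\hat\sigma$ are then constant on each cell, with values $a(s)$, $\hat\mu_d(s)$ and $\hat\sigma(s)$. We fix a representative point $x_s\in\mathbb X$ for each $s$.

### 3.3 Statistical Error Bound

The following is Theorem 2 of Schön et al. (2024), with the two corrections described in Remark 1.

**Theorem 1 (Piecewise-constant error bound).** Under Assumption 1, for each $d\in\{1,\dots,n\}$ and each $\delta\in(0,1)$,
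$$
\mathbb P\Big(\forall s\in\mathbb B^q:\ \sup_{x\in\Xi(s)}|\hat\mu_d(s)-f_d(x)|\le\varepsilon_d(s)\Big)\ge1-\delta,
$$
where $\varepsilon_d:=\varepsilon_{d,1}+\varepsilon_{d,2}+\varepsilon_{d,3}$ and
$$
\begin{aligned}
\varepsilon_{d,1}(s)&:=\min\big\{\sigma_v\|a(s)\|\,\beta(I_N),\ \hat\sigma(s)\,\beta(\Sigma)\big\},\\
\varepsilon_{d,2}(s)&:=B\Big(2c^2-2\inf_{x\in\Xi(s)}k(x_s,x)\Big)^{1/2},\\
\varepsilon_{d,3}(s)&:=B\big(a(s)^\top K_Na(s)-2a(s)^\top k_N(x_s)+c^2\big)^{1/2}.
\end{aligned}
$$

**Remark 1 (The printed statement).** The original has $\varepsilon_{d,1}/\sigma_v$ in place of $\varepsilon_{d,1}$, because its tail bounds are applied as if the noise had unit variance. Our term is no larger than the printed one when $\sigma_v\le1$. The original also has a supremum in $\varepsilon_{d,2}$, although its own derivation requires the infimum. Sec. 5 shows that each of these errors alone makes the statement false.

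The other differences are notational. We read $\hat k_N(s)$ as in the original definition of the posterior, and we omit absolute values around quantities that are nonnegative.

**Remark 2 (Counting cells).** A union bound over the cells shows that $\varepsilon_{d,1}(s)$ may instead be replaced throughout by $\sigma_v\|a(s)\|\sqrt{2\log(2^q/\delta)}$, in the spirit of Teutsch et al. (2026). This can be much smaller. It does not imply Theorem 1, since it is larger when $N=1$, $a(s)\ne0$ and $q$ is large.

## 4. Verification Approach

The error bound yields reachability guarantees by the standard monotonicity argument for interval iteration (Haddad and Monmege, 2018). Suppose that $f$ and the cells are Borel measurable and that the target $\mathcal T$ is a union of cells. Let $W(x)$ be the probability that (1), started at $x$, reaches $\mathcal T$ before leaving $\mathbb X$.

Let $\underline{\mathbf t}(s'|s)$ and $\overline{\mathbf t}(s'|s)$ be the minimum and maximum of
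$$
\mathcal N\big(\Xi(s')\mid m,\sigma_v^2I_n\big)\quad\text{subject to }|m_d-\hat\mu_d(s)|\le\varepsilon_d(s)\text{ for all }d. \tag{2}
$$
Let $P(s)$ be the set of vectors $p$ with $\underline{\mathbf t}(\cdot|s)\le p\le\overline{\mathbf t}(\cdot|s)$ and $\sum_{s'}p(s')\le1$. For $V:\mathbb B^q\to[0,1]$, set $\underline LV=\overline LV=1$ on target cells. On all other cells, set
$$
\underline LV(s):=\min_{p\in P(s)}p^\top V,\qquad \overline LV(s):=\max_{p\in P(s)}p^\top V.
$$

**Corollary 1 (Robust satisfaction probability).** Let Assumption 1 hold for every $d$. With probability at least $1-n\delta$ over the data, for all $x\in\mathbb X$ and all integers $j\ge0$,
$$
(\underline L^{\,j}0)(\Psi_q(x))\le W(x)\le(\overline L^{\,j}1)(\Psi_q(x)).
$$

This is a corrected form of Theorem 3 of Schön et al. That theorem states no confidence level and uses the posterior variance in place of $\sigma_v^2$ in (2). The last example below shows that this choice of variance is unsound.

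## 5. Case Study

We test the printed statements on one-dimensional examples. Take $q=1$, $w_1=1$, $c=1$ and $k(x,x')=\cos(x-x')$, whose RKHS has orthonormal basis $\{\cos,\sin\}$. The two cells are the negative and the nonnegative points of $\mathbb X$. Put $\beta_1:=(1+2\sqrt t+2t)^{1/2}$, and let $G$ be standard normal.

In the first two examples, $\mathbb X=\mathbb R$, $N=1$ and $x_1=x_s=0$, where $\Xi(s)=[0,\infty)$. Then $a:=a(s)=1/(1+\sigma_v^2)$, and both entries of the printed minimum equal $a\beta_1$.

**The noise factor:** Let $f=0$ and $B=0$. The error on $\Xi(s)$ is distributed as $a\sigma_v|G|$, so the printed bound holds with probability at most $\mathbb P(|G|\le\beta_1/\sigma_v)$. This tends to zero as $\sigma_v\to\infty$. For $\sigma_v=3.16$ and $\delta=0.2$, the values in the original case study, it is about $0.59$, below the claimed $0.8$.

**The supremum:** Let $\sigma_v=1$ and $f=B\sin$. The printed second term vanishes because $k(x_s,x_s)=1$, so the printed radius is $\beta_1/2+B/2$. Since $f$ takes both values $\pm B$ on $\Xi(s)$, every constant has uniform error at least $B$ there. For $B>\beta_1$, the printed bound fails with probability one.

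**The transition variance:** Let $\mathbb X=[-1,1]$, $\mathcal T=[0,1]$, $f=0$, $B=0$ and $\sigma_v\ge1$. Put all $N$ inputs in $[-1,0)$. On this cell $\hat\sigma^2=\sigma_v^2/(N+\sigma_v^2)$. The matrix $\Sigma$ has rank one and norm below one, so both the printed and the corrected radius are at most $\beta_1\hat\sigma$.

By Theorem 1, with probability at least $1-\delta$, every admissible mean satisfies $|m|\le2\beta_1\hat\sigma$. Using $\hat\sigma^2$ in (2) then certifies a reachability probability of at least
$$
\mathbb P(2\beta_1\le G\le1/\hat\sigma-2\beta_1).
$$
As $N\to\infty$, this tends to $\mathbb P(G\ge2\beta_1)>0$, which does not depend on $\sigma_v$. The true probability from this cell is at most $\mathbb P(\sigma_v|G|\le1)\le1/\sigma_v$. The certificate is therefore wrong once $\sigma_v$, and then $N$, are large enough.

## 6. Conclusion

After two necessary corrections, the BTGP error bound follows from Cauchy–Schwarz and one elementary Gaussian estimate, at the confidence originally claimed. The tree enters only by making the posterior constant on cells, so the same proof covers any kernel that is constant on products of cells. The factor $1/2$ uses Gaussian noise, which is the noise model of the original theorem.

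## Appendix A. Proof of Theorem 1

We use one probabilistic fact, proved in Appendix B.

**Proposition 1 (Gaussian tail).** If $Z$ is a standard Gaussian vector and $A$ is symmetric positive semidefinite, then $\mathbb P\big(Z^\top AZ>\beta(A)^2\big)\le\delta/2$.

Write $Y_d=[f_d(x_i)]_{i=1}^N+\sigma_vZ$ with $Z$ standard Gaussian. For $x\in\Xi(s)$ and $a=a(s)$,
$$
\hat\mu_d(s)-f_d(x)=\sigma_va^\top Z+\big\langle f_d,\,k_{x_s}-k_x\big\rangle_{\mathcal H_k}+\Big\langle f_d,\,\sum_ia_ik_{x_i}-k_{x_s}\Big\rangle_{\mathcal H_k}.
$$
Apply Cauchy–Schwarz to the two inner products and expand the squared norms, using $k\le c^2$ on the diagonal. This bounds their absolute values by $\varepsilon_{d,2}(s)$ and $\varepsilon_{d,3}(s)$.

For the first term, the identity $\hat k_N(x)=\hat C_Na(x)$ gives, for every $x\in\mathbb X$,
$$
[\kappa(x_i,x)]_{i=1}^N=(\hat C_N-\hat K_N)\,a(x)=\sigma_v^2a(x).
$$
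Taking $x=x_j$ shows that $[\kappa(x_i,x_j)]_{i,j}=\sigma_v^2\Sigma$. Cauchy–Schwarz for the kernel $\kappa$ therefore gives, for every $z\in\mathbb R^N$,
$$
\sigma_v^2|a^\top z|=\Big|\sum_iz_i\kappa(x_i,x)\Big|\le\hat\sigma(s)\,\sigma_v\sqrt{z^\top\Sigma z}.
$$
Together with $|a^\top z|\le\|a\|\|z\|$, this yields
$$
\sigma_v|a^\top Z|\le\min\big\{\sigma_v\|a\|\|Z\|,\ \hat\sigma(s)\sqrt{Z^\top\Sigma Z}\big\}.
$$
By Proposition 1 with $A=I_N$ and $A=\Sigma$, the bounds $\|Z\|\le\beta(I_N)$ and $\sqrt{Z^\top\Sigma Z}\le\beta(\Sigma)$ hold together with probability at least $1-\delta$. This event does not depend on $s$ or $x$, and on it the minimum is at most $\varepsilon_{d,1}(s)$. ∎

## Appendix B. Proof of Proposition 1

The case $A=0$ is trivial. Otherwise, rotate and discard the null directions, so that $Z^\top AZ=\sum_j\lambda_jZ_j^2$ with all $\lambda_j>0$. Put
$$
m:=\sum_j\lambda_j,\qquad r:=\Big(\sum_j\lambda_j^2\Big)^{1/2},\qquad b:=\max_j\lambda_j,\qquad u:=\beta(A)^2=m+2r\sqrt t+2bt.
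$$

**Rescaling gives the factor $\delta$.** Let $\eta:=\sqrt t/(r+2b\sqrt t)$, so that $2\eta b<1$ and $\eta/(1-2\eta b)=\sqrt t/r$. Define $\theta_j>0$ by $e^{-\theta_j}=1-2\eta\lambda_j$, and set $\rho_j:=e^{\theta_j}\lambda_j$. Then $e^{\theta_j}=1+2\eta\rho_j$, and
$$
M:=\sum_j\rho_j=m+\sum_j\frac{2\eta\lambda_j^2}{1-2\eta\lambda_j}\le m+2r\sqrt t\le u. \tag{3}
$$
Let $R(z):=\sum_j\rho_jz_j^2$. Replacing $z_j$ by $e^{\theta_j/2}z_j$ in the Gaussian integral gives
$$
\mathbb P(Z^\top AZ>u)=e^{\frac12\sum_j\theta_j}\,\mathbb E\big[e^{-\eta R(Z)}\mathbf 1(R(Z)>u)\big]\le e^{\frac12\sum_j\theta_j-\eta u}\,\mathbb P(R(Z)>M).
$$
Since $\theta_j\le\sinh\theta_j=\eta(\lambda_j+\rho_j)$, the last exponent is, by (3), at most
$$
\eta\Big(\frac{m+M}{2}-u\Big)\le-\eta\big(r\sqrt t+2bt\big)=-t=\log\delta.
$$

**Reflection gives the factor $1/2$.** It remains to show that $\mathbb P(R(Z)>M)\le1/2$. Let $D_\tau:=\operatorname{diag}(e^{\tau\rho_j})$. For $\omega\ne0$, the function $\tau\mapsto R(D_\tau\omega)$ increases strictly from $0$ to $\infty$. Hence each $z\ne0$ is uniquely $D_\tau\omega$ with $R(\omega)=M$, and $R(z)>M$ exactly when $\tau>0$.

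Since $\det D_\tau=e^{M\tau}$, Lebesgue measure in these polar coordinates is $e^{M\tau}\,d\tau\,\nu(d\omega)$, with $\nu$ independent of $\tau$. Explicitly, $\nu$ is surface measure on $\{R=M\}$, or counting measure in dimension one, weighted by $\|[\rho_j\omega_j]_j\|$. The Gaussian density with respect to $d\tau\,\nu(d\omega)$ is therefore proportional to
$$
h(\tau,\omega):=\exp\Big(M\tau-\tfrac12\sum_je^{2\tau\rho_j}\omega_j^2\Big).
$$
For $\tau>0$, the inequality $\theta\le\sinh\theta$ gives
$$
\log\frac{h(\tau,\omega)}{h(-\tau,\omega)}=2M\tau-\sum_j\omega_j^2\sinh(2\tau\rho_j)\le2\tau\big(M-R(\omega)\big)=0.
$$
So $\{\tau>0\}$ has no more Gaussian mass than $\{\tau<0\}$, and its probability is at most $1/2$. ∎

## Appendix C. Proof of Corollary 1

With probability at least $1-n\delta$, the bound of Theorem 1 holds for every $d$. On this event, for each $x\in\Xi(s)$, the vector $p_x(s'):=\mathcal N(\Xi(s')\mid f(x),\sigma_v^2I_n)$ belongs to $P(s)$.

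Suppose that $V\circ\Psi_q\le W$. For $x\in\Xi(s)$ outside the target, the Markov property gives
$$
W(x)=\int_{\mathbb X}W(x')\,\mathcal N(dx'\mid f(x),\sigma_v^2I_n)\ge p_x^\top V\ge\underline LV(s).
$$
On the target, $W$ and $\underline LV$ both equal one. Thus $(\underline LV)\circ\Psi_q\le W$, and induction from $V=0$ proves the lower bound. The upper bound follows in the same way, with the inequalities reversed, using $\overline L$ and starting from $V=1$. ∎
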